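# How Many Constraints Does the Triangle Inequality Need? Sharp Thresholds for Rank-Weighted Distance Learning in Doubling Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas and Jacobs learn distances by moving initial distances as little as possible until they satisfy must-link constraints, can't-link constraints and the triangle inequality. We ask how many constraints it takes to correct the pairs that carry none. We study their full quadratic program and weighted versions of it, in which a pair of neighbor rank $\rho$ has weight $\max(n,\rho)^{-\theta}$. The original program is $\theta=0$. For $N$ points sampled from a nonatomic doubling measure on a compact metric space, with $\log^2N\le n=o(N)$, the answer depends on a number $\kappa=\kappa(N,n,\theta)$ that does not involve the dimension.

Suppose that the initial metric leaves some same-class pairs too far apart and that the class boundaries satisfy an integrability condition. Then $m=o(N^2)$ random constraints drive the average violation over all pairs to zero if and only if $\theta\ge1$ and $m/(1+\kappa)\to\infty$. A fixed set of violated constraints can spread to its neighborhoods only if $\kappa\to0$, which requires $\theta>2$. In that regime must-links alone always spread, but on manifolds of dimension at least two a can't-link cannot spread if it demands more than the geodesic distance.

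## 1 Introduction

Pairwise constraints help clustering most when they say something about other pairs. Suppose a user reports that two photographs show the same person. We would like near copies of the first photograph to move close to near copies of the second. Biswas and Jacobs [1] proposed to obtain this effect from the triangle inequality alone. Their Quadratic Program (QP) returns the metric nearest to the initial distances that satisfies the constraints, and it needs no vector representation.

A metric can satisfy a constraint in two ways. It can move the neighborhoods of the two images, or it can detach the two images from their neighborhoods and place them as requested. The first generalizes and the second memorizes. Which one does the QP choose, and how many constraints does it take to change that choice?

The approach of [1] rests on the view that small distances matter most for clustering. We build this view into the objective by letting the weight of a pair decay as a power $\theta$ of its neighbor rank. For samples from a doubling measure, we prove the following.

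- **Random constraints.** Under two conditions on the classes, we give a necessary and sufficient condition for the average violation over all pairs to vanish. The unweighted QP fails with any $o(N^2)$ constraints. With inverse-square weights and separated classes, polylogarithmically many can suffice.
- **Fixed constraints.** Finitely many violated constraints can spread to their neighborhoods only when the weights decay faster than the inverse square of the rank. For a small enough neighborhood size $n$, must-links alone then always spread.
- **Must-links versus can't-links.** In this regime, on a manifold of dimension at least two with its geodesic distance, must-links alone make the QP converge to the shortest-path rule of Klein et al. [9]. Can't-links alone have vanishing average effect. Starting from the square root of the distances lets both kinds spread, provided they are strictly consistent.

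## 2 Related Work

Metric nearness, including its weighted form, is due to Brickell et al. [2]. Later work includes large-scale solvers [15] and experiments on how repairing a metric affects downstream tasks [7]. The closest work to ours is [1], whose theorem compares a sampled QP with the full QP under a single constraint. We ask instead what the full QP learns. We know of no earlier sample complexity or large-data limit for it.

Analogous questions have been studied for propagating class labels on graphs. Nadler et al. [12] showed that Laplacian learning with few labels degenerates into spikes, and our detached points are the metric version of these spikes. In dimension $D\ge2$, with graph length scale $\varepsilon$ and under conditions on $\varepsilon$, Calder et al. [4] locate the transition at about $N\varepsilon^2$ labels. Known remedies include $p$-Laplacians with $p>D$ [6, 14] and weights that blow up near the labels with an exponent above $D-2$ [3]. These thresholds depend on $D$. Our objective stays quadratic, and its weights depend on neither the dimension nor the location of the constraints.

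We borrow several tools. Emphasizing small distances goes back to Sammon [13]. Replacing distance by rank to remove the geometry follows Liben-Nowell et al. [10], and the growth condition on balls is that of Karger and Ruhl [8]. Bounding differences by the energy of a random path is standard for electrical networks [11]. Chaining through shrinking balls is the usual proof of Morrey-type inequalities, and averaging over geodesics follows Cheeger and Colding [5].

## 3 Our Approach

### 3.1 Problem Formulation

Let $V$ be a set of $N\ge2$ points with an initial metric $d_I\le1$. Fix thresholds $0<U<L\le1$. We are given $m$ constraints, divided into must-links $\mathcal M$ and can't-links $\mathcal C$. Let $S$ be the set of their endpoints, and let $G\subseteq V^2$ contain the constrained pairs in both orientations. For positive symmetric weights $w$, we consider

$$
\begin{aligned}
\underset{d}{\text{minimize}}\quad&E(d)=\sum_{(x,y)\in V^2\setminus G}w(x,y)\,\big(d(x,y)-d_I(x,y)\big)^2\\
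\text{subject to}\quad&d\le U\text{ on }\mathcal M,\qquad d\ge L\text{ on }\mathcal C,\qquad d\text{ is a metric on }V.
\end{aligned}\tag{1}
$$

As in [1], a learned metric may vanish on distinct points. Constant weights give the full QP of [1]. We assume feasibility. Truncating at 1 preserves feasibility and does not increase the cost, so we let $d_F$ be any minimizer with $d_F\le1$.

### 3.2 Rank Weighted QP

Let $B(x,r)=\{y\in V:d_I(x,y)\le r\}$. The **rank** of a pair is

$$\rho(x,y)=\max\big(|B(x,d_I(x,y))|,\ |B(y,d_I(x,y))|\big).$$

Pairs of rank at most $n$ form the mutual $n$-nearest neighbor graph, where each point counts as its own first neighbor. For a fixed $\theta\ge0$ and for $1\le n\le N$, put

$$w(x,y)=\frac{N^{\theta-2}}{\max(n,\rho(x,y))^{\theta}},\qquad \kappa=\frac{N^{2-\theta}}{\sum_{j=1}^N\max(n,j)^{-\theta}}.$$

The $j$-th neighbor of $x$ forms a pair of rank at least $j$ with $x$. Hence

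$$w\ge N^{-2},\qquad \sum_y w(x,y)\le1/\kappa,\qquad\kappa\le N.\tag{2}$$

Thus detaching one point costs $O(1/\kappa)$, whereas changing a constant fraction of all distances by a constant costs $\Omega(1)$.

In asymptotic statements we assume $\log^2N\le n=o(N)$. Then

$$
\kappa\asymp\begin{cases}N&\theta<1,\\ N/\log(N/n)&\theta=1,\\ N^{2-\theta}n^{\theta-1}&\theta>1.\end{cases}
$$

### 3.3 Theoretical Analysis

Let $(X,d_I)$ be a compact metric space of diameter at most 1, with a nonatomic Borel probability measure $\mu$. Write $\mu(x,r)$ for the measure of a closed ball. We assume that $\mu$ is **doubling**: $0<\mu(x,2r)\le c_0\,\mu(x,r)$ for all $x\in X$ and $r>0$. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. All proofs are in the supplementary material.

**Random constraints.** Partition $X$ into finitely many Borel classes. Draw $V$ i.i.d. from $\mu$. Draw $m$ pairs independently and uniformly from $V^2$, and label each as a must-link or can't-link according to the classes. Define

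$$
\ell(x,y)=\begin{cases}(d_F(x,y)-U)_+&\text{if $x,y$ share a class},\\ (L-d_F(x,y))_+&\text{otherwise},\end{cases}
\qquad \mathrm{err}=\frac1{N^2}\sum_{x,y}\ell(x,y).
$$

Thresholding $d_F$ at $(U+L)/2$ misclassifies at most a fraction $2\,\mathrm{err}/(L-U)$ of the pairs. We use two conditions.

- **(A)** The same-class pairs with $d_I>U$ have positive measure.
- **(B)** The integral of $\mu(x,d_I(x,y))^{-\theta}$ over pairs in different classes, with respect to $\mu\otimes\mu$, is finite.

Condition (B) holds for every $\theta$ when the classes are at positive distance from each other, however small.

**Theorem 1.** *Assume (A), (B) and $1\le m=o(N^2)$. Then $\mathrm{err}\to0$ in probability if and only if*

$$\theta\ge1\qquad\text{and}\qquad \frac m{1+\kappa}\to\infty .$$

*The "only if" direction does not use (B).*

Well below the threshold almost nothing changes. For every finite metric and every feasible set of constraints, Lemma 1 shows that the mean of $(d_F-d_I)^2$ is at most $5m/\kappa$.

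**Fixed constraints.** Now fix a finite feasible set of constraints on pairs of distinct points of $X$. Let $V$ consist of $S$ and $N-|S|$ independent samples. We say that the constraints **spread** if, for every $\eta>0$, there is an $r>0$ such that whp

$$d_F(s,x)\le\eta\qquad\text{for all }s\in S,\ x\in B(s,r).$$

Each constraint $(a,b)$ then holds, up to $2\eta$, for every pair in $B(a,r)\times B(b,r)$.

Let $g_\varepsilon(p,q)$ be the infimum of the $d_I$-lengths of chains in $X$ from $p$ to $q$ with steps at most $\varepsilon$. Put $g=\sup_{\varepsilon>0} g_\varepsilon$, which may be infinite. Let $g^{\mathcal M}$ be the shortest-path distance obtained from $g$ by adding an edge of length $U$ for each must-link. Define $g_\varepsilon^{\mathcal M}$ in the same way.

We call the data **smooth** if the following hold:

- $X$ is a convex body or a closed connected smooth submanifold of a Euclidean space, of dimension $D\ge2$.
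- $d_I$ is the Euclidean or the geodesic distance.
- $\mu$ has a density bounded between positive constants.

For smooth data, $g$ is the geodesic distance.

**Theorem 2.** *For a fixed set of constraints:*

*I. If $d_I$ violates a constraint and the constraints spread, then $\kappa\to0$. In particular, $\theta>2$.*

*II. If $\kappa\to0$ and $g^{\mathcal M}(a,b)>L$ for every can't-link $(a,b)$, then the constraints spread.*

*If the data are smooth, then also:*

*III. If the constraints spread, then $g^{\mathcal M}(a,b)\ge L$ for every can't-link $(a,b)$.*

*IV. If $d_I=g$, $\mathcal C=\emptyset$ and $\kappa\to0$, then $\max_{V^2\setminus G}|d_F-g^{\mathcal M}|\to0$ in probability.*

*V. If $d_I=g$ and $\mathcal M=\emptyset$, then the mean of $|d_F-d_I|$ tends to zero in probability, for every $\theta$.*

The limit in IV is the rule of [9], with must-link edges of length $U$ in place of zero. The obstruction in III can be removed without changing any rank.

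**Corollary 3.** *Use $\sqrt{d_I}$ as the initial metric, with $\theta=3$ and $n=\lceil\log^2N\rceil$. Suppose that no can't-link pair is joined by a path of at most $L/U$ must-links. Then the fixed constraints spread.*

## 4 Examples

We ran no experiments. The examples below follow from the theorems.

- **Separated classes.** Assume (A) and take $n=\lceil\log^2N\rceil$. For $\theta=3/2$ the threshold is $m\asymp\sqrt N\log N$. For $\theta=2$ it is $m\asymp\log^2N$. For $\theta>2$, any $m\to\infty$ with $m=o(N^2)$ suffices.
- **Touching classes.** For smooth data with Lipschitz interfaces between classes, (B) holds when $\theta<1+1/D$. Indeed, for $\theta>1$ a point at distance $t$ from the interface contributes $O(t^{D-\theta D})$. For $\theta=1$ it contributes $O(\log(1/t))$.
- **A can't-link on a sphere.** Take a sphere of diameter 1 with Euclidean distances and the uniform measure, and let $\kappa\to0$. Place one can't-link on a pair at distance $0.8$, whose geodesic distance is $\arcsin0.8\approx0.927$. It spreads when $L=0.9$ and does not spread when $L=0.95$.

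### 4.1 Discussion of Results

The order of the threshold is independent of the dimension, but our constants depend on $c_0$. For touching classes, the range of $\theta$ allowed by (B) also depends on $D$.

The failure for $\theta<1$ concerns the thresholds $U$ and $L$. The remaining error may be small, and we do not rule out useful clusterings once $m$ is of order $N$. Theorem 2 leaves the boundary case $g^{\mathcal M}(a,b)=L$ open. Our results concern the full QP with hard constraints and a metric input. They do not cover the sampled QP with slack variables in [1].

## 5 Conclusion

In the settings we studied, the triangle inequality propagates supervision once detaching the supervised points costs more than moving their neighborhoods. Rank weights make this comparison depend on the single number $\kappa$. The exponent $\theta=1$ is where $o(N^2)$ random constraints begin to suffice, and beyond $\theta=2$ a single constraint can matter.

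## Supplementary Material

Write $\delta=d_F-d_I$. Constants $C$ may depend on the fixed data of the problem, but not on $N$ or on the auxiliary parameters $r$ and $T$. Such dependence is shown by a subscript. The symbol $o_P(1)$ denotes a term that tends to zero in probability for fixed $r$ and $T$. We often use that a maximum of metrics is a metric, as is the minimum of a metric and a positive constant.

### S1 Detaching the supervised points

**Lemma 1.** *The following hold for every finite metric $d_I\le1$ and every feasible set of constraints.*

*(a) We have*

$$E(d_F)\le2\sum_{s\in S}\sum_xw(s,x)|\delta(s,x)|\le\frac{2|S|}\kappa,\qquad \frac1{N^2}\sum_{x,y}\delta(x,y)^2\le\frac{5m}\kappa.$$

*(b) Let $0<\varepsilon\le\min(U,\tau/2)$. At most $4\varepsilon|S|N^2/(\tau\kappa)$ pairs outside $G$ have both $d_I\ge U+\tau$ and $d_F\le U+\varepsilon/2$.*

*Proof.* (a) Let $d_0$ equal $d_F$ on $S^2$, equal $d_I$ on $(V\setminus S)^2$, and equal 1 between the two sets. This is a feasible metric. The derivative of $E$ at $d_F$ in the direction $d_0-d_F$ is nonnegative, so

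$$E(d_F)\le\sum_{V^2\setminus G}w\,\delta\,(d_0-d_I).$$

The last factor vanishes unless the pair meets $S$, and its absolute value is at most 1. With (2), this gives the first claim. The second follows from $w\ge N^{-2}$, $|S|\le2m$, $|G|\le2m$ and $\kappa\le N$.

(b) Let $\sigma(x,y)=1$ if $x\ne y$ and the pair meets $S$, and let $\sigma(x,y)=0$ otherwise. This is a metric, and so is

$$d_1=\max\big(d_F,\ \min(d_I,U+\varepsilon),\ \varepsilon\sigma\big).$$

Obtain $d_2$ by lowering $d_1$ to $U$ on every must-link where it exceeds $U$. Then $d_2\ge\max(d_F,\varepsilon\sigma)$, and $d_2$ satisfies all pairwise constraints.

We check $d_2(a,z)\le d_2(a,b)+d_2(b,z)$ for distinct $a,b,z$. If neither term on the right was lowered, this follows from the inequality for $d_1$. Otherwise one term equals $U$ and $b\in S$, so the right side is at least $U+\varepsilon$. It is also at least $d_F(a,z)$. The left side is at most the larger of these two numbers. Hence $d_2$ is feasible.

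Now compare costs outside $G$. Passing from $d_F$ to $d_2$ can increase a squared error only when $\sigma=1$ and $d_I<\varepsilon$, and then by at most $\varepsilon^2$. By (2), the total increase is at most $2|S|\varepsilon^2/\kappa$.

Each pair counted in (b) moves to $U+\varepsilon$. Its squared error falls by at least $\varepsilon(\tau-\varepsilon)\ge\varepsilon\tau/2$, and its weight is at least $N^{-2}$. Optimality of $d_F$ gives the bound. ∎

### S2 Random paths

Put $v(r)=\sup_x\mu(x,r)$. Compactness and the absence of atoms give $v(r)\to0$ as $r\to0$. Doubling gives $\inf_x\mu(x,r)>0$ for each $r>0$.

**Lemma 2.** *Whp, for all $x\in V$ and $r\ge0$,*

$$\tfrac12N\mu(x,r)-n\le|B(x,r)|\le2N\mu(x,r)+n.$$

*Consequently $|B(x,2r)|\le c\max(n,|B(x,r)|)$, where $c=8c_0+1$.*

*Proof.* Condition on $x$, and generate the distances to the other random points from independent uniform variables by the quantile transform. Up to $O(1)$, $|B(x,r)|$ counts the variables below $\mu(x,r)$. At each threshold $j/N$, Bernstein's inequality shows that this count is within $j/3+n/2$ of $j$, except with probability $e^{-\Omega(n)}$. A union bound over $x$ and $j$, followed by monotonicity, proves the first claim. Combining it with doubling gives the second. ∎

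We work on this event from now on. For fixed $r>0$ and large $N$, it gives

$$c_rN\le|B(x,r)|\le3Nv(r)$$

for some $c_r>0$.

For functions on $V^2$, write $\langle\phi,f\rangle=\sum\phi f$ and $\|\phi\|^2=\sum\phi^2/w$, and let $\phi(G)$ be the sum of $\phi$ over $G$. For $\phi\ge0$, Cauchy–Schwarz gives

$$\langle\phi,|\delta|\rangle\le\|\phi\|\sqrt{E(d_F)}+\phi(G).\tag{3}$$

The **load** of a random path is the expected number of times it steps along each ordered pair.

Suppose $|B(x,r)|=k\ge n$. Any pair in this ball has rank at most $|B(x,3r)|\le c^2k$. So a step between independent uniform points of sets $A,A'\subseteq B(x,r)$ has a load satisfying

$$\|\phi\|^2\le\frac{CN^2(k/N)^\theta}{|A||A'|}.\tag{4}$$

**Lemma 3.** *Let $\theta\ge1$, fix $r>0$, and let $N$ be large. From each $x\in V$ there is a random path inside $B(x,r)$ that ends at a uniform point of this ball. It has at most $1+\log_2N$ steps and $d_I$-length at most $3r$. Its load satisfies*

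$$\|\phi\|\le C\big(\sqrt\kappa+v(r)^{(\theta-2)/2}\big),$$

*and the second term can be omitted when $\theta\le2$.*

*Proof.* Set $r_0=r$, $B_j=B(x,r_j)$ and $k_j=|B_j|$. While $k_j>2cn$, let $r_{j+1}$ be the first of $r_j/2,r_j/4,\dots$ whose ball has at most $k_j/2$ points. The ball of radius $2r_{j+1}$ has more than $k_j/2$ points, so Lemma 2 gives

$$n<k_j/(2c)<k_{j+1}\le k_j/2.$$

The construction stops at some $J\le\log_2N$ with $n<k_J\le2cn$.

Choose independent uniform points $Z_j\in B_j$, and take the path $x,Z_J,\dots,Z_0$. Its length is at most $r_0+2\sum_{j\ge1}r_j\le3r$.

By (4), the step from $Z_{j+1}$ to $Z_j$ has norm at most $C(k_j/N)^{(\theta-2)/2}$. These norms sum to at most

- $Cv(r)^{(\theta-2)/2}$ if $\theta>2$;
- $C\log N\le C\sqrt n\le C\sqrt\kappa$ if $\theta=2$;
- $C(n/N)^{(\theta-2)/2}\le C\sqrt\kappa$ if $1\le\theta<2$.

The first step has squared norm at most $CN^{2-\theta}n^{\theta-1}$. This is at most $C\kappa$ when $\theta>1$.

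For $\theta=1$, choose $i$ uniformly from $\{0,\dots,J\}$ and use the path $x,Z_i,\dots,Z_0$ instead. The loads of the later steps can only decrease. Consider a point $z$ for which $B_j$ is the smallest of these balls containing it. The first step reaches $z$ with probability at most $2/((J+1)k_j)$, and $1/w(x,z)\le CNk_j$. There are at most $k_j$ such points, so the first step has squared norm at most $CN/(J+1)$.

Finally, $c_rN\le k_0\le(2c)^{J+1}n$. Hence $J+1\ge\log(N/n)/C$ for large $N$, and the squared norm is at most $C\kappa$. ∎

### S3 Proof of Theorem 1

**Necessity.** By (A), the law of large numbers and $m=o(N^2)$, there are $\tau,\beta>0$ such that whp at least $\beta N^2$ unconstrained same-class pairs have $d_I\ge U+\tau$.

Suppose the stated condition fails. Then along a subsequence either $\min(2m,N)/\kappa$ is bounded or $m$ is bounded.

In the first case $|S|/\kappa$ is bounded. For a small fixed $\varepsilon$, Lemma 1(b) shows that at least half of these pairs have $d_F>U+\varepsilon/2$. So whp $\mathrm{err}\ge\beta\varepsilon/4$.

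In the second case, fix a subset of one class with positive measure and diameter at most $U$. With probability bounded away from zero, all constraints fall inside it. Then $d_I$ is feasible, $d_F=d_I$ outside $G$, and $\mathrm{err}\ge\beta\tau$.

**Sufficiency.** Assume $\theta\ge1$ and $m/(1+\kappa)\to\infty$.

*Step 1: the cost is bounded.* Let $d^*$ equal $\min(d_I,U)$ within classes and $L$ between classes. This is a feasible metric. It differs from $d_I$ only between classes and where $d_I>U$. Lemma 2 gives

$$w(x,y)\le4^\theta N^{-2}\mu(x,d_I(x,y))^{-\theta}.$$

By (B), the quantity $E^*=\sum_{V^2}w(d^*-d_I)^2$ is bounded in probability. It depends only on $V$, and $E(d_F)\le E^*$.

*Step 2: blocks.* Fix $r>0$. Take a maximal subset $\{p_q\}$ of $X$ with mutual distances greater than $r$, and let $X_q$ be its Voronoi cells. The cell $X_q$ lies between the balls of radii $r/2$ and $r$ about $p_q$.

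A **block** is a nonempty intersection of $V$, a cell and a class. The number of blocks is bounded. Intersections of measure zero are almost surely empty, so after decreasing $c_r$, whp every block has at least $c_rN$ points.

For a block $P$ and any $y\in V$, let $H_P(y)$ be the average of $d_F(y,z)$ over $z\in P$. Then $|H_P(y)-H_P(z)|\le d_F(y,z)$. Put $H(x)=H_P(x)$ for $x\in P$, and define the probability distribution

$$\psi_r=\sum_P\frac{\mathbf 1_{P\times P}}{N|P|}.$$

The mean of $H$ over $V$ is $\langle\psi_r,d_F\rangle$.

Let $(a_i,b_i)$ be the constraints. If $a_i\in P$ and $b_i\in P'$, then $\ell(a_i,b_i)=0$ and the triangle inequality show that the mean of $\ell$ over $P\times P'$ is at most $H(a_i)+H(b_i)$. Since $m\to\infty$, the empirical frequencies of the finitely many block pairs approach their probabilities. Therefore

$$\mathrm{err}\le\frac1m\sum_i\big(H(a_i)+H(b_i)\big)+o_P(1).\tag{5}$$

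*Step 3: supervised points are no more detached than typical points.* Let $e_x=|\{i:a_i=x\}|/m-1/N$. We claim that

$$\sum_xe_xH(x)\le12r+o_P(1).\tag{6}$$

Expectations in this step are conditional on $V$. If $m>N^{3/2}$, the claim follows from $\mathbb E\sum_x|e_x|\le\sqrt{N/m}$. So assume $m\le N^{3/2}$.

For $x\in P$, extend the path of Lemma 3 by a step to an independent uniform point of $P$, and call its load $\phi_x$. The extended path has length at most $6r$. Its last step is uniform on at least $c_r^2N^2$ pairs, so $\|\phi_x\|^2\le C_r(1+\kappa)$. These loads depend only on $V$.

Let $h_P$ be the mean of $H_P$ on $P$. Telescoping along the path gives

$$H(x)=h_P+\sum_{y,z}\phi_x(y,z)\big(H_P(y)-H_P(z)\big).$$

With $\Phi_P=\sum_{x\in P}e_x\phi_x$, inequality (3) now yields

$$\sum_xe_xH(x)\le\sum_P\left(\Big|\sum_{x\in P}e_x\Big|+\langle|\Phi_P|,d_I\rangle+\|\Phi_P\|\sqrt{E^*}+|\Phi_P|(G)\right).$$

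We bound the four terms in turn.

1. The first has expectation at most $m^{-1/2}$ for each $P$.
2. The second sums over $P$ to at most $6r\sum_x|e_x|\le12r$.
3. The vector $\Phi_P$ is the centered average of the $m$ independent vectors $\mathbf 1_{a_i\in P}\,\phi_{a_i}$. Hence $\mathbb E\|\Phi_P\|^2\le C_r(1+\kappa)/m\to0$.
4. The fourth sums to at most $\frac1m\sum_i\phi_{a_i}(G)+\frac1N\sum_x\phi_x(G)$. Each load has total mass $O(\log N)$. A constraint independent of the load covers a given pair with probability at most $2/N^2$. Given $a_i$, the $i$-th constraint covers a given pair with probability at most $2/N$. The expectation is therefore $O\big((m/N^2+1/N)\log N\big)\to0$.

This proves (6). The same argument applies to the $b_i$, so (5) becomes

$$\mathrm{err}\le2\langle\psi_r,d_F\rangle+24r+o_P(1).\tag{7}$$

*Step 4: averaging over scales.* A pair in $X_q$ has rank at most the number of sample points within $3r$ of $p_q$. By the law of large numbers and doubling, this is whp at most $CN\mu(X_q)$. Since $\theta\ge1$, such a pair has

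$$1/w\le CN^2\mu(X_q)\le CN^2v(r).$$

Summing over blocks gives $\|\psi_r\|^2\le C\sum_q\mu(X_q)=C$. Also $\psi_r\le1/(c_rN^2)$ pointwise, and so

$$\sum\psi_r\psi_{r'}/w\le Cv(r')/c_r .$$

Fix an integer $T$. We can therefore choose radii $1/T\ge r_1>\dots>r_T$, decreasing so quickly that every such cross term is at most $1/T$. The average $\psi$ of the $\psi_{r_j}$ then satisfies $\|\psi\|^2\le C/T$. It also satisfies $\langle\psi,d_I\rangle\le2/T$ and $\mathbb E\,\psi(G)\le2m/N^2\to0$.

Averaging (7) over the radii and applying (3) gives

$$\mathrm{err}\le C/T+C\sqrt{E^*/T}+o_P(1).$$

Since $E^*$ is bounded in probability and $T$ is arbitrary, $\mathrm{err}\to0$ in probability. ∎

### S4 The geodesic ceiling

**Lemma 4.** *For smooth data, fixed constraints and any $\theta$, the mean of $(d_F-g)_+$ over $V^2$ tends to zero in probability.*

*Proof.* We have $d_I\le g\le Cd_I$ and $\mu(p,r)\asymp r^D$ for $r\le1$. If $\theta\le1$, then $\kappa\to\infty$ and Lemma 1(a) suffices. Assume $\theta>1$.

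Put $\varepsilon=(n/N)^{1/D}$. Apply Chernoff bounds to the balls of radii $\varepsilon/2$ and $2\varepsilon$ around the points of an $\varepsilon/2$-net. This shows that whp $|B(p,\varepsilon)|\asymp n$ for every $p\in X$. Fix such a sample $V$.

Draw $p,q$ independently from $\mu$, and let $\gamma:[0,1]\to X$ be the constant-speed shortest geodesic between them. For every $s$, the law of $\gamma(s)$ is at most $C\mu$. To see this, assume by symmetry that $s\ge1/2$ and fix $p$. Outside a null set, the map $q\mapsto\gamma(s)$ is injective with Jacobian bounded below. The Jacobian is $s^D$ in a convex body, and on a closed manifold the bound follows from Bishop's comparison theorem, as in [5].

Fix $T\ge1$ and let $k=\lceil1/(T\varepsilon)\rceil$. Given $\gamma$, choose independent uniform points $z_i\in B(\gamma(i/k),\varepsilon)$ for $0\le i\le k$. Their chain has $d_I$-length at most $g(p,q)+2k\varepsilon$. Hence

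$$(d_F-g)_+(z_0,z_k)\le2/T+C\varepsilon+\sum_{i=1}^k|\delta(z_{i-1},z_i)|.\tag{8}$$

Each step has $d_I$-length at most $CT\varepsilon$. So it has rank at most $C_Tn$, and it avoids $G$ for large $N$. The law $\phi_i$ of the $i$-th step is pointwise at most $C\varepsilon^D/n^2=C/(Nn)$. Thus

$$\|\phi_i\|^2\le\frac{C_T}{Nn}\,N^{2-\theta}n^\theta\le\frac{C_T\,\kappa}N.$$

By (3) and Lemma 1(a), each term of the sum in (8) has expectation at most $C_T/\sqrt N$. Since $D\ge2$, we have $N\varepsilon^2\ge n$. The whole sum therefore has expectation at most $C_T/\sqrt n$.

Finally, $z_0$ and $z_k$ are independent, and each takes every value in $V$ with probability at least $1/(CN)$. So the mean of $(d_F-g)_+$ is at most $C/T+o(1)$. Let $T\to\infty$. ∎

### S5 Proofs of Theorem 2 and Corollary 3

**Part I.** Suppose that $d_I$ violates the constraint $(a,b)$ by $\tau>0$. Apply spreading with $\eta=\tau/8$ and $r\le\eta$. Whp $|\delta|\ge\tau/2$ on $B(a,r)\times B(b,r)$, so $E(d_F)\ge c_1$ for a constant $c_1>0$.

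Now take any $\eta>0$ and a corresponding $r\le\eta$. For $s\in S$, we have $|\delta(s,x)|\le\eta$ on $B(s,r)$ and $w(s,x)\le C_rN^{-2}$ outside it. Lemma 1(a) gives

$$c_1\le2|S|\,(\eta/\kappa+C_r/N).$$

Hence $\limsup\kappa\le2|S|\eta/c_1$ for every $\eta$, and $\kappa\to0$. This forces $\theta>2$, since $\kappa\to\infty$ otherwise.

**Part II.** Here $\theta>2$. The distance $g_\varepsilon^{\mathcal M}(a,b)$ is a minimum over finitely many sequences of must-links, so it increases to $g^{\mathcal M}(a,b)$ as $\varepsilon\to0$. Choose $\varepsilon\le U$ so that it is at least $L$ for every can't-link. Then $d^*=\min(1,g_\varepsilon^{\mathcal M})$ is feasible.

The metric $d^*$ equals $d_I$ wherever $d_I\le\varepsilon$, because any route through a must-link has length at least $U$. All other pairs have weight at most $CN^{-2}$. Thus $E(d_F)\le E(d^*)\le C$.

Fix $r$ such that every constrained pair has $d_I>4r$, and let $x,y\in V$ satisfy $d_I(x,y)\le r$. Follow the path of Lemma 3 from $x$, step to the end of an independent such path from $y$, and follow that path backwards.

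The combined path stays in $B(x,2r)$, so it avoids $G$. Its length is at most $9r$. By Lemma 2, the balls $B(x,r)$, $B(y,r)$ and $B(x,2r)$ have comparable sizes. So (4) bounds the norm of the middle step by $Cv(r)^{(\theta-2)/2}$. The triangle inequality and (3) give, whp and simultaneously for all such $x,y$,

$$d_F(x,y)\le9r+C\big(\sqrt\kappa+v(r)^{(\theta-2)/2}\big).\tag{9}$$

Since $\kappa\to0$ and $v(r)\to0$ as $r\to0$, the constraints spread.

**Part III.** Let $s,s'\in S$, and take $\eta$ and $r\le\eta$ as in the definition of spreading. Average the inequality $d_F(s,s')\le2\eta+d_F(x,y)$ over $B(s,r)\times B(s',r)$. This set contains a constant fraction of all pairs, so Lemma 4 gives

$$d_F(s,s')\le g(s,s')+C\eta+o_P(1).$$

As $\eta$ is arbitrary, $d_F\le g+o_P(1)$ on $S^2$. Combining this with $d_F\le U$ on must-links gives $d_F\le g^{\mathcal M}+o_P(1)$ on $S^2$. For a can't-link $(a,b)$ we have $d_F(a,b)\ge L$, so $g^{\mathcal M}(a,b)\ge L$.

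**Part IV.** Inequality (9) holds around every point of $V$. The argument of Part III therefore gives $d_F\le g^{\mathcal M}+o_P(1)$ uniformly on $V^2$.

For the reverse bound, $\max(d_F,g^{\mathcal M})$ is feasible and $g^{\mathcal M}\le d_I$. If $d_F<g^{\mathcal M}$ at a pair outside $G$, this maximum would have strictly smaller cost. So $d_F\ge g^{\mathcal M}$ outside $G$.

**Part V.** Without must-links, $\max(d_F,d_I)$ is feasible, so $d_F\ge d_I$ outside $G$. The claim follows from Lemma 4 and $|G|=O(1)$. ∎

**Corollary 3.** The metric $\sqrt{d_I}$ has the same ranks as $d_I$, and $\mu$ is doubling for it with constant $c_0^2$. A chain from $p$ to $q$ whose steps are at most $\varepsilon$ in this metric has length at least $d_I(p,q)/\varepsilon$. Hence its $g$ is infinite off the diagonal.

It follows that $g^{\mathcal M}(a,b)$ is $U$ times the distance from $a$ to $b$ in the must-link graph. By assumption, this exceeds $L$ for every can't-link. Finally $\kappa\asymp\log^4N/N\to0$, so Part II applies. ∎
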